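# Clustering from the Hubs Down: Exact Recovery in the Extended Planted Partition Model for Every Degree Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery in the Extended Planted Partition (EPP) model when the node weights are arbitrary and the number of clusters $k$ may grow polynomially. We give a polynomial-time algorithm that needs no model parameters, not even $k$. It runs a spectral step only on the nodes above some degree, and then extends each cluster to the other nodes in decreasing order of degree.

For a uniformly random partition, the algorithm succeeds once $\frac{(p-q)^2}{p}\Phi\gtrsim\ln n$, where $\Phi$ is an explicit function of $k$ and the weights. When $p/q$ is bounded and the edge probabilities are polylogarithmically small, we prove a lower bound for low-degree polynomials that matches this up to logarithmic factors, for every weight sequence. For suitable power-law weights, the average degree needed drops from $k^2$, the best previous bound we know of, to $k\ln n$. We also give a guarantee for fixed, unbalanced partitions.

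**Keywords:** Spectral clustering, degree-corrected block model, low-degree polynomials

## 1. Introduction

Social and communication networks often have many communities and very uneven degrees. In this paper, we ask how the degree sequence affects the separation at which the communities can be found efficiently.

We work in the EPP model. Each node $u$ has a weight $d_u$ and belongs to one of $k$ hidden clusters. Two nodes are joined with probability $pd_ud_v$ if they share a cluster, and $qd_ud_v$ otherwise. Chaudhuri, Chung and Tsiatas (2012) gave a spectral algorithm that does not need the weights. Their separation condition forces degrees of order at least $\sqrt n$ even for equal weights. The semidefinite program of Chen, Li and Xu (2018), with a suitable tuning parameter, reaches logarithmic degrees. It requires
$$(p-q)^2\ \gtrsim\ \frac{qn}{m_{\min}^2}+\frac{p\ln n}{d_{\min}m_{\min}},\tag{1}$$
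where $m_{\min}$ is the smallest total weight of a cluster. For balanced clusters and $p=2q$, the first term demands average degree $k^2$, whatever the degree distribution.

We show that uneven degrees can remove this cost. The subgraph on the high-degree nodes can be much easier to cluster than the whole graph. Once its nodes are labelled, they identify the nodes of somewhat lower degree, and the process repeats. For a random partition, its success is governed by
$$\Phi=\inf_{t\ge d_{\min}}\Psi(t),\qquad \Psi(t)=\frac tk\sum_{u:\,d_u\ge t}d_u+\frac1{k^2}\sum_{u:\,d_u<t}d_u^2 .$$
The first term of $\Psi(t)$ measures what a node of weight $t$ learns from the labels of heavier nodes. The second measures the spectral signal among the lighter nodes.

We prove that $\frac{(p-q)^2}{p}\Phi\gtrsim\ln n$ suffices for exact recovery in polynomial time. This follows from a general theorem for fixed partitions, which contains condition (1) as a special case when $p/q$ is bounded or the clusters have comparable weights.

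Finally, we prove a low-degree lower bound in terms of the same $\Phi$. The value $\Psi(d_{\min})$ is the usual statistical quantity for exact recovery, and $\Psi(\infty)$ is the Kesten–Stigum quantity. The infimum can be smaller than both by a factor of order $k$, so neither one determines the threshold.

## 2. Preliminaries

**Extended Planted Partition Model.** The parameters are a partition $V_1,\dots,V_k$ of a set $V$ of $n$ nodes with $2\le k\le n$, weights $d_u>0$, and numbers $p>q\ge0$ with $pd_{\max}^2\le1$. Edges between distinct nodes are independent. The probability $p_{uv}$ of an edge is $pd_ud_v$ within a cluster and $qd_ud_v$ across clusters.

**Random Partition.** In a random partition the weights are fixed, and the nodes choose their clusters independently and uniformly.

**Notation.** The adjacency matrix is $A$, and $e(u,S)$ is the number of neighbors of $u$ in $S$. We write
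$$\mathrm{vol}(S)=\sum_{u\in S}d_u,\qquad S(t)=\{u\in S:d_u\ge t\},\qquad \gamma=\frac{(p-q)^2}{p}.$$
Let $Z_i=q\,\mathrm{vol}(V)+(p-q)\,\mathrm{vol}(V_i)$, so that a node $u\in V_i$ has expected degree within $1$ of $d_uZ_i$. The failure probability is $\delta\in(0,1/2]$, and we set $\ell=\ln(n/\delta)$ and $h=\lceil20\ell\rceil$. Eigendecompositions are treated as exact, and ties are broken by a fixed rule.

## 3. Algorithm

Algorithm 1 builds lists of candidate sets, most of which are useless, and uses them to test pairs of nodes. It measures degrees $g_u=e(u,P)$ against a reference set $P$, and we write $g(S)=\sum_{v\in S}g_v$. A set $S$ *separates* $u$ and $v$ if
$$\big(\sqrt{e(u,S)}-\sqrt h\big)_+\big(\sqrt{g_v}-\sqrt h\big)_+>\big(\sqrt{e(v,S)}+\sqrt h\big)\big(\sqrt{g_u}+\sqrt h\big),\tag{2}$$
or if this holds with $u$ and $v$ exchanged.

> **Algorithm 1: Seed and Sweep**
>
> **Input:** A graph $G=(V,E)$ and $\delta$. **Output:** A partition of $V$.
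>
> For each $T=1,\dots,n$, run $9h$ independent *trials* of Steps 1–3.
>
> 1. Place each node independently in $P$ or $Q$, with probability $1/3$ each, or in one of $X_1,Y_1,\dots,X_T,Y_T$, with probability $1/(6T)$ each.
> 2. In *round* $r=1,\dots,T$, build a list $\mathcal L_r$ as follows.
>    - **(a) Restrict.** For each *pivot* $s\in Y_r$ and each $\tau\in\{1,\dots,n\}$, let $W$ consist of the $v\in X_r$ with $\tau\le g_v\le2g_s$ that no set in an earlier list separates from $s$.
>    - **(b) Seed.** For $u,v\in W$, put $N_{uv}=A_{uv}/\sqrt{g_ug_v}$ and $b_v=A_{sv}/\sqrt{g_v}$. For each $j\le|W|$, let $\Pi$ project onto the bottom $j$ eigenvectors of $I-N$, and put $y_v=(\Pi b)_v/\sqrt{g_v}$. Every set of the form $\{v:y_v\ge\lambda\}$ is a *seed* of $s$.
>    - **(c) Sweep.** For each seed and each $\rho\in\{n^{-3},2n^{-3},\dots,1\}$, start with $S$ equal to the seed. Visit the nodes $u\in Y_r\setminus\{s\}$ in decreasing order of $g_u$, and add $u$ to $S$ if $e(u,S)\ge\rho\,g_u\,g(S)$. After each visit, put $S\cap Y_r$ in $\mathcal L_r$.
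> 3. Mark each pair $u,v\in Q$ that is separated by a set in some $\mathcal L_r$.
>
> Output the connected components of the graph formed by the pairs that were never marked.

With high probability, no candidate separates two nodes of the same cluster. Wrong guesses of $T,\tau,j,\lambda,\rho$ are therefore harmless, which is why no parameters are needed. The running time is polynomial in $n$ and $\ln(1/\delta)$. The exponent is large, and we have not tried to reduce it.

## 4. Analysis

We begin with random partitions, for which the guarantee is a single inequality.

**Theorem 1 (Main Theorem, random partition)** *There is an absolute constant $C_1$ such that the following holds for all weights, all $k$, and all $p>q\ge0$. If the partition is random and*
$$\gamma\,\Phi\ge C_1\ln(n/\delta),$$
*then Algorithm 1 outputs it with probability at least $1-2\delta$.*

In the next two examples, $p=2q$, $k\asymp n^{1/8}$, $\delta=1/n$, and $D$ is the average expected degree.

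*Power-law weights.* Let the weights lie in $[a,k^2a]$, with $|V(t)|\asymp n(t/a)^{-3/2}$ on this interval. Then $t\,\mathrm{vol}(V(t))\gtrsim na^2$ on the interval, and $\sum_ud_u^2\asymp kna^2$. Hence $\Phi\asymp na^2/k$, and $D\gtrsim k\ln n$ suffices. Condition (1) needs $D\gtrsim k^2$.

*An intermediate bottleneck.* Let $n/k^3$ nodes have weight $k^2a$, and let the others have weight $a$. Then $\Psi(a)\asymp\Psi(\infty)\asymp na^2/k$, so both classical quantities suggest a threshold near $D=k$. However, $\Phi\asymp\Psi(2a)\asymp na^2/k^2$, and the bounds of Theorems 1 and 8 meet near $D=k^2$.

Theorem 1 follows from a result for fixed partitions.

**Theorem 2 (Main Theorem, general case)** *For every $\kappa\ge2$ there is a constant $C$ such that the following holds. Suppose that $Z_i\le\kappa Z_j$ for all $i,j$, and number the clusters so that*
$$(1-1/\kappa)\,\mathrm{vol}(V)\ge\mathrm{vol}(V_1)\ge\dots\ge\mathrm{vol}(V_{k-1}).$$
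*Cut the list $V_1,\dots,V_{k-1}$ into $T$ consecutive nonempty groups. Let $a_i$ be the smallest weight in $V_i\cup V_k$. Suppose that for each $i<k$ there is a $t_i\ge a_i$ such that*
$$\gamma\,t\,\mathrm{vol}(V_i(t))\ge CT\ell\qquad\text{for all }t\in[a_i,t_i],\tag{3}$$
$$(p-q)^2\,\mathrm{vol}(V_i(t_i))^2\ge CT\Big(q|W_i|+p\max_j|W_i\cap V_j|\Big).\tag{4}$$
*Here $W_i$ is $V(t_i/(8\kappa))$ with the clusters of all groups before that of $V_i$ removed. Then Algorithm 1 outputs $V_1,\dots,V_k$ with probability at least $1-\delta$.*

A valid numbering always exists, since $V_k$ may be taken to be the cluster of largest volume. The assumption $Z_i\le\kappa Z_j$ holds if $p\le\kappa q$, for arbitrary cluster sizes. It also holds if the volumes are within a factor $\kappa$ of one another, for arbitrary $p/q$. The theorem does not cover unbounded ratios $Z_i/Z_j$.

In either of these two cases, let $V_k$ have the largest volume, and take $T=1$ and $t_i=a_i$. Then (1) implies (3) and (4) with $\delta=1/n$; in the second case we use $|V_j|\le\mathrm{vol}(V_j)/d_{\min}$. The gain over (1) comes from choosing $t_i>a_i$, which discards the noise of the light nodes, or $T>1$, which discards that of the large clusters. The second choice alone gives the following.

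**Corollary 3** *Suppose that $Z_i\le\kappa Z_j$ for all $i,j$, and that no cluster has volume above $(1-1/\kappa)\mathrm{vol}(V)$. There is a constant $C'=C'(\kappa)$ such that Algorithm 1 succeeds with probability at least $1-\delta$ if*
$$\gamma\,d_u\max\{\mathrm{vol}(V_i),\mathrm{vol}(V_j)\}\ge C'k\ell\qquad\text{for all }i\ne j\text{ and }u\in V_i\cup V_j.$$

In this setting, Theorem 3 of Chaudhuri et al. (2012) requires, up to constants, the same inequality with an extra factor $\sqrt p\,d_u\le1$ on the left. Appendix A.1 gives the comparison.

### 4.1. Main Lemmas

We assume the hypotheses of Theorem 2 and rescale the weights so that $p=1$. Then $d_u\le1$ and $\gamma=\varepsilon^2$, where $\varepsilon=1-q$. Put $B_{jl}=1$ if $j=l$ and $B_{jl}=q$ otherwise. Let $M_i=\mathrm{vol}(V_i(t_i))$ and $c=1/(12\kappa)$. By (3), $M_i/T\ge C\ell$ and $\varepsilon^2n\ge C$.

Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\kappa$. We take $\eta>0$ small in terms of $\kappa$, and then $C$ large in terms of $\kappa$ and $\eta$. "With high probability" (w.h.p.) means with failure probability $O(n^9e^{-h})$. Unless stated otherwise, the lemmas concern one trial that uses the $T$ of Theorem 2.

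**Lemma 4 (Splitting)** *Let $z_j=q\,\mathrm{vol}(P)+\varepsilon\,\mathrm{vol}(V_j\cap P)$. W.h.p., for all $i<k$, $j,l\le k$ and $r\le T$:*

1. *$1\le z_j\le n$ and $z_j\le2\kappa z_l$. For $u\in V_j\setminus P$, we have $\varepsilon^2d_uz_j\gtrsim Ch$ and $|g_u-d_uz_j|\le\eta\varepsilon d_uz_j$.*
2. *$z_i^2B_{jl}/(z_jz_l)=1+O(\varepsilon)$, and $qz_i/z_j\le1-6c\varepsilon$.*
3. *For $t\in[a_i,t_i]$, both $V_i(t)\cap X_r$ and $V_i(t)\cap Y_r$ have volume at least $\mathrm{vol}(V_i(t))/(12T)$.*
4. *$q|W_i\cap X_r|+|W_i\cap V_j\cap X_r|\lesssim\varepsilon^2(M_i/T)^2/C$.*
5. *$V_i\cap Y_r$ has at least $h$ nodes. If $s$ is among the $h$ heaviest, then $d_s\ge t_i$, and $\{v\in V_i\cap X_r:t_i\le d_v\le d_s\}$ has volume at least $M_i/(24T)$.*

**Lemma 5 (Separation)** *W.h.p. the following hold for all $r$, all $S\in\mathcal L_r$, and all $u,v$ that lie in $Q$ or in the parts of rounds after $r$.*

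1. *If $u$ and $v$ share a cluster, then $S$ does not separate them. This is true in every trial, whatever its value of $T$.*
2. *If $i<k$, $S\subseteq V_i$, $u\in V_i$, $v\notin V_i$ and $\varepsilon^2\min(d_u,d_v)\mathrm{vol}(S)\ge C\ell/24$, then $S$ separates $u$ and $v$.*

Let $V_i$ belong to group $r$. We call $V_i$ *ready* if the conclusions of Lemma 4 hold and, for each $s\in V_i\cap Y_r$, the lists $\mathcal L_1,\dots,\mathcal L_{r-1}$

- separate $s$ from every node of $X_r$ whose cluster is in an earlier group, and
- separate $s$ from no node of $V_i\cap X_r$.

Readiness does not depend on the edges inside $X_r\cup Y_r$. In the next two lemmas we condition on the split and on all other edges. A seed $S_0$ is *good* if
$$g(S_0\setminus V_i)\le\eta\,g(S_0)\qquad\text{and}\qquad g(S_0)\ge z_iM_i/(96T).$$

**Lemma 6 (Seed)** *If $V_i$ is ready, then w.h.p. some pivot in $V_i\cap Y_r$ has a good seed.*

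**Lemma 7 (Sweep)** *If $V_i$ is ready, then w.h.p. $\mathcal L_r$ contains $(V_i\cap Y_r)\setminus\{s\}$ for every pivot $s\in V_i\cap Y_r$ that has a good seed.*

### 4.2. Proofs of the Main Theorems

Theorem 1 is derived from Theorem 2 in Appendix A.1.

**Proof** (Of Theorem 2) Consider a trial with the correct $T$, and suppose that none of the failure events of Lemmas 4–7 occurs. We show by induction on $r$ that, for each cluster $V_j$ in group $r$, the list $\mathcal L_r$ contains a set $S_j$ equal to $V_j\cap Y_r$ minus one node.

By Lemma 4, part 3, any such set has $\mathrm{vol}(S_j)\ge\mathrm{vol}(V_j)/(24T)$. We also have
$$\varepsilon^2d_v\,\mathrm{vol}(V_j)\ge CT\ell\qquad\text{for all }v\in V_i\text{ with }i\ge j.$$
For $i\in\{j,k\}$ this is (3) for $V_j$ at $t=a_j$. For $j<i<k$ it follows from (3) for $V_i$ at $t=a_i$, because $\mathrm{vol}(V_j)\ge\mathrm{vol}(V_i)$. Lemma 5 therefore gives:

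$(*)$ Among the nodes of $Q$ and of later rounds, $S_j$ separates each node of $V_j$ from each node of $V_{j+1}\cup\dots\cup V_k$.

Suppose the claim holds for the rounds before $r$. By $(*)$ and Lemma 5, part 1, every cluster in group $r$ is ready. Lemmas 6 and 7 then give the claim for round $r$. Thus all of $S_1,\dots,S_{k-1}$ are listed, and by $(*)$ Step 3 marks every pair in $Q$ from different clusters.

By Lemma 5, part 1, no trial marks a pair from the same cluster. A given pair fails to lie in $Q$ in all $9h$ trials with the correct $T$ with probability $(8/9)^{9h}\le e^{-h}$. The total failure probability is $O(hn^{10}e^{-h})$, which is at most $\delta$ because $n\ge C$. Outside this event, the unmarked pairs are exactly the pairs within clusters. ∎

## 5. Lower Bounds

We now show that $\Phi$ also limits estimation by low-degree polynomials, in the framework of Schramm and Wein (2022). Such bounds are standard evidence of computational hardness. They do not rule out all polynomial-time algorithms.

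**Theorem 8** *There is an absolute constant $c_0>0$ such that the following holds. Let the partition be random, let $q>0$ and $pd_{\max}^2\le1/2$, and put $\gamma'=(p-q)^2/q$. Let $L\ge1$ be an integer with*
$$\gamma'\,\Phi\le c_0/L^2\qquad\text{and}\qquad\gamma'd_{\max}^2\le c_0/L^3.$$
*Let $\chi$ be the indicator that the two lightest nodes share a cluster. Then every polynomial $f$ of degree at most $L$ in the entries of $A$ satisfies*
$$\mathbb E\,(f(A)-\chi)^2\ge\frac1{10k}.$$
*The coefficients of $f$ may depend on $p$, $q$, $k$ and the weights.*

The estimator $f=0$ has error $1/k$, so no such polynomial beats it by more than a constant factor. In contrast, under Theorem 1 with $\delta=n^{-2}$, Algorithm 1 estimates $\chi$ with error at most $2/n^2$.

If $p/q$ is bounded, then $\gamma'\asymp\gamma$. Take $L=\lceil\ln^2n\rceil$, and let the edge probabilities be at most a small multiple of $\ln^{-6}n$. Then the conditions on $\gamma\Phi$ in Theorems 1 and 8 differ by a factor $O(\ln^5n)$, uniformly in $k$ and the weights.

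## 6. Related Work

Dasgupta et al. (2004) introduced the EPP model and solved it with known weights. Coja-Oghlan and Lanka (2009) and Chaudhuri et al. (2012) treat unknown weights. The closest result to ours is Theorem 3 of Chen et al. (2018), whose condition is (1). For equal weights it agrees with the polynomial-time bound of Chen and Xu (2016), and for equal weights and equal cluster sizes we claim no improvement.

Su et al. (2020) and Liu et al. (2026) prove exact recovery by spectral clustering for more general block matrices. Theorem 2 of the latter paper needs the smallest nonzero eigenvalue of $(p_{uv})$ to be at least of order $\sqrt{kD_{\max}\ln n}$, where $D_{\max}$ is the largest expected degree. In our power-law example this means $D\gtrsim k^3\ln n$. Gao et al. (2018) obtain sharp error exponents for subpolynomial $k$, and Arts (2026) gives an explicit sufficient constant for the profile likelihood estimator with fixed $k$. We do not pursue sharp constants.

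Several ingredients of our algorithm have precedents.

- Projecting a row onto an independently computed subspace is due to McSherry (2001); see also Vu (2018). Our bound on the bias of this projection follows Lemma 8 of Chaudhuri et al. (2012).
- Refinement by normalized neighbor counts appears in Lei and Zhu (2014) and Gao et al. (2018).
- Gaudio et al. (2024) propagate labels through space in a geometric model, whereas we propagate them through degree scales.
- Ailon et al. (2013) remove large clusters to expose small ones.
- Wang and Wang (2026) recover the labels of hubs in a preferential attachment model.

Our lower bound uses the cumulant method of Schramm and Wein (2022), written as a dual certificate in the manner of Sohn and Wein (2025). Luo and Gao (2024) and Chin et al. (2025) prove low-degree bounds for block models with equal weights, and Jin et al. (2023) do so for detecting one small community under degree correction. Gulikers et al. (2017) establish the role of the second moment of the weights for weak recovery of two clusters. The step specific to our problem is to reveal all labels above a chosen scale and bound how little they tell about the lighter nodes. When $p/q$ is unbounded and $k>\sqrt n$, other thresholds arise (Chin et al., 2025), and we do not claim that Theorem 1 is tight there.

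## References

N. Ailon, Y. Chen, and H. Xu. Breaking the small cluster barrier of graph clustering. In *ICML*, 2013.

L. Arts. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793, 2026.

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4), 2016.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. Chaudhuri, F. Chung, and A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. In *COLT*, 2012.

Y. Chen, X. Li, and J. Xu. Convexified modularity maximization for degree-corrected stochastic block models. *Annals of Statistics*, 46(4), 2018. Numbering as in arXiv:1512.08425.

Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 17, 2016.

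B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047, 2025.

A. Coja-Oghlan and A. Lanka. Finding planted partitions in random graphs with general degree distributions. *SIAM Journal on Discrete Mathematics*, 23(4), 2009.

A. Dasgupta, J. E. Hopcroft, and F. McSherry. Spectral analysis of random graphs with skewed degree distributions. In *FOCS*, 2004.

C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou. Community detection in degree-corrected block models. *Annals of Statistics*, 46(5), 2018.

J. Gaudio, X. Niu, and E. Wei. Exact community recovery in the geometric SBM. In *SODA*, 2024.

L. Gulikers, M. Lelarge, and L. Massoulié. Non-backtracking spectrum of degree-corrected stochastic block models. In *ITCS*, 2017.

J. Jin, Z. T. Ke, P. Turner, and A. R. Zhang. Phase transition for detecting a small community in a large network. In *ICLR*, 2023.

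J. Lei and L. Zhu. A generic sample splitting approach for refined community recovery in stochastic block models. arXiv:1411.1469, 2014.

F. Liu, K. Wang, and W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.

Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 52(5), 2024.

F. McSherry. Spectral partitioning of random graphs. In *FOCS*, 2001.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50(3), 2022.

Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In *STOC*, 2025.

L. Su, W. Wang, and Y. Zhang. Strong consistency of spectral clustering for stochastic block models. *IEEE Transactions on Information Theory*, 66(1), 2020.

V. Vu. A simple SVD algorithm for finding hidden partitions. *Combinatorics, Probability and Computing*, 27(1), 2018.

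Y. Wang and J. Wang. Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402, 2026.

## Appendix A. Appendix

We use three standard inequalities.

**Lemma 9** *If $X$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb EX$, then $|\sqrt X-\sqrt\mu|\le\sqrt h$ with probability at least $1-2e^{-h}$.*

**Proof** The Chernoff exponent of either tail at $x$ is $x\ln(x/\mu)-x+\mu$. This is at least $(\sqrt x-\sqrt\mu)^2$, because $\ln\sqrt{\mu/x}\le\sqrt{\mu/x}-1$. ∎

**Lemma 10** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13) *Let $E$ be a symmetric matrix of order at most $n$, with independent centered entries on and above the diagonal. Suppose $|E_{uv}|\le\sigma_*$ and $\sum_v\mathbb EE_{uv}^2\le\sigma^2$ for all $u$. Then $\|E\|\le C_0(\sigma+\sigma_*\sqrt h)$ with probability at least $1-ne^{-h}$, for an absolute constant $C_0$.*

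**Lemma 11** (Boucheron et al., 2013, Theorem 6.10) *A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\sqrt{2h}$ with probability at most $e^{-h}$.*

### A.1. Proofs of Theorem 1 and Corollary 3

We again rescale so that $p=1$.

**Proof** (Of Theorem 1) Let $F(t)=\gamma t\,\mathrm{vol}(V(t))/k$. This function is left-continuous and vanishes for $t>1$. Also $F(d_{\min})=\gamma\Psi(d_{\min})\ge C_1\ell$, which implies $d_{\min}\ge1/n$.

Let $t^*$ be the largest number such that $F\ge C_1\ell/2$ on $[d_{\min},t^*]$. There are points $t>t^*$ arbitrarily close to $t^*$ with $F(t)<C_1\ell/2$. Since $\gamma\Psi(t)\ge C_1\ell$ at these points,
$$\frac\gamma{k^2}\sum_{d_u\le t^*}d_u^2\ge\frac{C_1\ell}2.$$
Let $t_0$ maximize $t^2|V(t)|$ on $[d_{\min},t^*]$, and call the maximum $\beta$. Then
$$\sum_u\min(d_u,t^*)^2=nd_{\min}^2+\int_{d_{\min}}^{t^*}2t|V(t)|\,dt\le\beta(1+2\ln n)\le3\beta\ell,$$
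so $\gamma\beta\ge C_1k^2/6$. Comparing $t_0$ with $\max(t_0/24,d_{\min})$ also gives $|V(t_0/24)|\le24^2|V(t_0)|$.

For $t\le t^*$ we have $\mathrm{vol}(V(t))/k\ge C_1\ell/2$. By Lemma 9, with probability at least $1-2n^2e^{-h}\ge1-\delta$, every $\mathrm{vol}(V_i(t))$ with $t\le t^*$ lies between $0.9$ and $1.1$ times $\mathrm{vol}(V(t))/k$.

On this event we apply Theorem 2 with $\kappa=3$, $T=1$ and $t_i=\max(t_0,a_i)$. Condition (3) follows from the lower bound on $F$; if $a_i>t_0$, we use it at $d_{\min}$. For (4), note that $V_i(t_i)=V_i(t_0)$ and $W_i\subseteq V(t_0/24)$. Therefore
$$\gamma\,\mathrm{vol}(V_i(t_i))^2\ge0.81\,\frac{\gamma\beta}{k^2}\,|V(t_0)|\ge\frac{C_1}{5000}|W_i|.$$
This gives (4) when $C_1$ is large. ∎

**Proof** (Of Corollary 3) Order all the clusters by decreasing volume $m_i=\mathrm{vol}(V_i)$. The hypothesis with $j=k$ gives $\gamma a_im_i\ge C'k\ell$ for $i<k$, so $1\le m_i\le n$. Group these clusters by the value of $\lfloor\log_2m_i\rfloor$, which gives $T\le\min(k,2\ell)$. With $t_i=a_i$, condition (3) holds.

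If $j<k$ and $V_j$ meets $W_i$, then $m_j\le2m_i$, and so
$$|V_j|\le m_j/a_j\le4\gamma m_i^2/(C'k\ell).$$
The same bound holds for $|V_k|\le m_i/a_i$. Summing gives $T|W_i|\le8\gamma m_i^2/C'$, which implies (4). ∎

*Comparison with Chaudhuri et al. (2012).* We have $0\le Z_j-qZ_i\le2\varepsilon Z_j$. The left side of the condition in their Theorem 3 is therefore $O(\gamma\max(m_i,m_j)/Z_i^2)$. The right side contains the square of $\lambda_u+\lambda_v$, where $\lambda_u\gtrsim\sqrt{k\ell}/(d_uZ_i)$. Their statement prints a minimum over $u\in V_i$ and $v\in V_j$, but the proof of their Lemma 5 uses the inequality for every such pair, and we read it that way. It then implies $\gamma d_u^2\max(m_i,m_j)\gtrsim k\ell$ for all $u\in V_i\cup V_j$.

### A.2. Proofs of the main lemmas

**Proof** (Of Lemma 4) We make $O(n^3)$ applications of Lemma 9. Note that there are at most $n$ distinct nonempty sets $V_i(t)$.

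*Part 1.* The variable $z_j$ is a sum of independent $[0,1]$-valued variables with mean $Z_j/3\ge\mathrm{vol}(V_1)/(3\kappa)\gtrsim Ch$. It therefore lies between $2/3$ and $4/3$ times its mean, which gives the bounds on $z_j$. For $u\in V_j$, condition (3) gives $\varepsilon^2d_uZ_j\ge C\ell/\kappa$; when $j=k$ we use $d_u\ge a_1$ and $Z_k\ge Z_1/\kappa$. Given the split, $g_u$ has mean $d_uz_j$, and Lemma 9 gives the bound on $g_u$.

*Part 2.* Since $z_j\ge\mathrm{vol}(V_j\cap P)$, we have $|z_i-z_j|\le\varepsilon\max(z_i,z_j)$. Thus $z_i/z_j=1+O(\varepsilon)$, which gives the first claim. As in part 1, $\mathrm{vol}(P\setminus V_i)\ge\mathrm{vol}(P)/(2\kappa)$. Since $z_j\ge q\,\mathrm{vol}(P)$,
$$\frac{qz_i}{z_j}\le\frac{z_i}{\mathrm{vol}(P)}=1-\varepsilon\frac{\mathrm{vol}(P\setminus V_i)}{\mathrm{vol}(P)}\le1-6c\varepsilon.$$

*Part 3.* Both volumes have mean $\mathrm{vol}(V_i(t))/(6T)\ge C\ell/6$.

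*Part 4.* Each count is at most twice its mean plus $2h$. Now use (4), together with $\varepsilon^2(M_i/T)^2\ge\varepsilon^2t_iM_i/T\ge C\ell$.

*Part 5.* Weights are at most $1$, so by part 3 the set $V_i(t_i)\cap Y_r$ has at least $h$ nodes. Hence $d_s\ge t_i$. The set $F=\{v\in V_i:d_v>d_s\}$ has the form $V_i(t)$, and $\mathrm{vol}(F\cap Y_r)\le h$. Two uses of Lemma 9 give $\mathrm{vol}(F)/(6T)\le4h$ and then $\mathrm{vol}(F\cap X_r)\le9h$. Subtracting this from the bound in part 3 proves the claim. ∎

**Proof** (Of Lemma 5) A trial lists $O(n^8)$ sets. Given the split, $\mathcal L_r$ depends only on the edges within $P\cup X_1\cup Y_1\cup\dots\cup X_r\cup Y_r$. It is therefore independent of the edges at $u$ and $v$. By Lemma 9, w.h.p. the square root of every count in (2) is within $\sqrt h$ of the square root of its conditional mean.

If $u$ and $v$ share a cluster, these means satisfy $\mathbb Ee(u,S)\,\mathbb Eg_v=\mathbb Ee(v,S)\,\mathbb Eg_u$. The left side of (2) is at most the square root of this product, and the right side is at least that square root. This proves part 1.

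For part 2, let $v\in V_j$ and $\mu=d_ud_v\mathrm{vol}(S)z_j$. By the hypothesis and Lemma 4, part 1, the left side of (2) is at least $(1-O(\varepsilon/\sqrt C))\sqrt\mu$. The right side is at most $\big(\sqrt{qz_i/z_j}+O(\varepsilon/\sqrt C)\big)\sqrt\mu$. Since $\sqrt{qz_i/z_j}\le1-3c\varepsilon$, inequality (2) holds. ∎

**Proof** (Of Lemma 6) Write $z=z_i$ and $t=t_i$. Let $s$ be one of the $h$ heaviest nodes of $V_i\cap Y_r$, and take $\tau=\lceil tz/2\rceil$. Let $W$ be the set built in Step 2(a), and put $H=W\cap V_i$ and $m=\mathrm{vol}(H)$.

By Lemma 4, part 1, every $v\in W$ has $g_v\asymp d_vz$ and $t/(8\kappa)\le d_v\lesssim d_s$. Readiness then implies that $W\subseteq W_i$, and that $H$ contains the set in Lemma 4, part 5. Together with (3) and Lemma 4, part 4, this gives
$$m\ge\frac{M_i}{24T},\qquad\varepsilon^2d_sm\ge\varepsilon^2tm\gtrsim Ch,\qquad q|W|+\max_j|W\cap V_j|\lesssim\frac{\varepsilon^2m^2}C.\tag{5}$$

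*The subspace.* Let $x_v=d_v/\sqrt{g_v}$ for $v\in W$, and let $x^{(j)}$ be $x$ with its entries outside $V_j$ set to zero. Then $\|x^{(i)}\|^2\asymp m/z$. Define
$$\bar N=qxx^\top+\varepsilon\sum_jx^{(j)}x^{(j)\top},\qquad E=N-\bar N,\qquad\theta=\eta\varepsilon m/z.$$
All entries of $E$ are at most $1/\tau$ in absolute value, and the off-diagonal ones are centered. By (5), $\sqrt h/\tau\lesssim\varepsilon m/(Cz)$, and the variances in each row sum to $O(\varepsilon^2m^2/(Cz^2))$. Applying Lemma 10 to the off-diagonal part gives $\|E\|\le\theta/8$ w.h.p.

Let $\Pi$ project onto the eigenvectors of $N$ with eigenvalue above $\theta$. This is one of the projections tried in Step 2(b). Let $\nu$ be the number of eigenvalues of $N$ above $\theta/2$. The matrix $\bar N$ is a rank-one matrix plus a positive semidefinite matrix of trace $\varepsilon\|x\|^2\lesssim\varepsilon d_s|W|/z$. Weyl's inequalities and (5) give
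$$\nu\lesssim1+\frac{d_s|W|}{\eta m},\qquad\text{and hence}\qquad\frac1\eta+q\nu\lesssim\frac{\varepsilon^2d_sm}{\eta C}.\tag{6}$$

We claim that w.h.p.
$$\sum_{v\in H}\Pi_{vv}\lesssim\frac1\eta+q\nu.\tag{7}$$
For $q\ge1/2$ this is immediate, since the left side is at most $\nu$. For $q<1/2$ we apply Lemma 12 with the unit vector $\hat x=x^{(i)}/\|x^{(i)}\|$. Here $\hat x^\top\bar N\hat x=\|x^{(i)}\|^2\lesssim\theta/\eta$. The projection $\Pi'$ of that lemma has rank at most $\nu$ by interlacing, and it is independent of the edges between $H$ and $W'=W\setminus H$. Thus, by (5),
$$\mathbb E\big[\|E_{H,W'}\Pi'\|_F^2\,\big|\,\Pi'\big]\lesssim q|H|\,\mathrm{rank}(\Pi')/z^2\lesssim q\,\mathrm{rank}(\Pi')\,\theta^2.$$
The norm $\|E_{H,W'}\Pi'\|_F$ is a convex, $(1/\tau)$-Lipschitz function of those edges, and $\sqrt h/\tau\lesssim\theta$. Lemma 11 gives $\|E_{H,W'}\Pi'\|_F^2\lesssim(1+q\nu)\theta^2$ w.h.p., and (7) follows.

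*The projected row.* Now condition also on the edges inside $X_r$. The vector $b$ has mean
$$\bar b=d_s(qx+\varepsilon x^{(i)})=d_s\bar Nx^{(i)}/\|x^{(i)}\|^2.$$
All eigenvalues of $N$ are at least $-\theta/8$, so $\|(I-\Pi)\bar N\|\le2\theta$. Therefore
$$\|(I-\Pi)\bar b\|^2\le4\theta^2d_s^2/\|x^{(i)}\|^2\lesssim\eta^2\varepsilon^2d_s^2m/z.$$
The entries of $b$ are independent, with variance $O(d_s/z)$ on $H$ and $O(qd_s/z)$ elsewhere. By (6) and (7),
$$\mathbb E\|\Pi(b-\bar b)\|^2\lesssim\frac{d_s}z\Big(\frac1\eta+q\nu\Big)\lesssim\eta^2\varepsilon^2d_s^2m/z.$$
By Markov's inequality, with probability at least $2/3$,
$$\|\Pi b-\bar b\|^2\lesssim\eta^2\varepsilon^2d_s^2m/z.\tag{8}$$
The bound on $\|E\|$ and inequality (7) hold w.h.p. for all $h$ pivots at once. The edges from different pivots to $X_r$ are independent. So (8) holds for at least one pivot, except with additional probability $3^{-h}$.

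*Rounding.* Fix such a pivot. Let $\bar y_v=p_{sv}/g_v$, so that the left side of (8) equals $\sum_vg_v(y_v-\bar y_v)^2$. By Lemma 4, $z\bar y_v/d_s$ is $1+O(\eta\varepsilon)$ on $H$, and at most $1-6c\varepsilon+O(\eta\varepsilon)$ elsewhere. Take
$$S_0=\{v:y_v\ge(1-3c\varepsilon)d_s/z\}.$$
Every $v\in S_0\triangle H$ has $|y_v-\bar y_v|\ge c\varepsilon d_s/z$. By (8), $g(S_0\triangle H)\lesssim\eta^2mz\lesssim\eta^2g(H)$. For small $\eta$ this gives $g(S_0)\ge g(H)/2\ge mz/4$ and $g(S_0\setminus V_i)\le\eta g(S_0)$. Thus $S_0$ is good. ∎

**Proof** (Of Lemma 7) Fix a pivot $s$, and condition also on the edges inside $X_r\cup\{s\}$. These determine the seeds of $s$. Fix a good seed $S_0$, if there is one, and write $z=z_i$. Since $1\le z\le n$ and $1/n\le\varepsilon/C$, some $\rho$ in the grid has $\rho z^2\in[1-4c\varepsilon,1-2c\varepsilon]$.

Call the nodes of $(V_i\cap Y_r)\setminus\{s\}$ *members*. Let $u$ be any node visited no later than the last member. Let $S_u$ consist of $S_0$ and the members visited before $u$. This set is fixed under our conditioning, and the edges from $u$ to $S_u$ have not been exposed. Put
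$$\mu=g_u\,g(S_u)/z^2,\qquad t=2g_u/z.$$
By Lemma 4, part 1, we have $t\ge a_i$, and every member of weight at least $t$ is visited before $u$.

If $t>t_i$, then $\mu\gtrsim t_iM_i/T$, because $S_0$ is good. If $t\le t_i$, then $\mu\gtrsim t\,\mathrm{vol}(V_i(t))/T$ by Lemma 4, part 3, since removing $s$ costs volume at most $1$. In both cases (3) gives $\varepsilon^2\mu\gtrsim Ch$.

Let $u\in V_j$. The ratio $\mathbb Ee(u,S_u)/\mu$ is the average over $v\in S_u$, with weights $g_v$, of
$$\frac{z^2p_{uv}}{g_ug_v}=(1+O(\eta\varepsilon))\frac{z^2B_{jl}}{z_jz_l},\qquad\text{where }v\in V_l.$$
All these terms are $1+O(\varepsilon)$, and those with $l\ne i$ carry at most an $\eta$ fraction of the weight. By Lemma 4, part 2, the ratio is $1+O(\eta\varepsilon)$ if $j=i$, and at most $1-6c\varepsilon+O(\eta\varepsilon)$ otherwise.

By Lemma 9, $e(u,S_u)$ is within $O(\varepsilon\mu/\sqrt C)$ of its mean with probability at least $1-2e^{-h}$. In that case, $e(u,S_u)\ge\rho z^2\mu$ holds exactly when $u$ is a member. Take a union bound over $u$ and $s$. By induction along the order, the sweep holds the set $S_u$ when it visits $u$. After the last member, it lists exactly the members. ∎

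### A.3. Other lemmas

**Lemma 12** *Let $N=\bar N+E$ be a sum of symmetric matrices indexed by a disjoint union $H\cup W'$, with $\bar N$ positive semidefinite and $\|E\|\le\theta/8$. Let $\hat x$ be a unit vector supported on $H$, and suppose $\bar Nw=0$ whenever $w$ is supported on $H$ and $w\perp\hat x$. Let $\Pi$ and $\Pi'$ be the spectral projections of $N$ above $\theta$ and of $N_{W',W'}$ above $\theta/2$, respectively. Then*
$$\sum_{v\in H}\Pi_{vv}\le2+\frac{32\,\hat x^\top\bar N\hat x}\theta+\frac{16\,\|E_{H,W'}\Pi'\|_F^2}{\theta^2}.$$

**Proof** Let $R$ project onto the orthogonal complement of $\hat x$ and the range of $\Pi'$. The range of $R$ contains every vector supported on $H$ and orthogonal to $\hat x$. Hence $\sum_{v\in H}\Pi_{vv}\le1+\|R\Pi\|_F^2$.

Let $w$ be a unit vector in the range of $R$, and let $w'$ be its part on $W'$. Then $\bar N(w-w')=0$, so
$$w^\top Nw\le w'^\top Nw'+2\|E\|\le3\theta/4.$$
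If $N\phi=\mu\phi$ with $\mu>\theta$, then $(\mu I-RNR)R\phi=RN(I-R)\phi$. Hence $\|R\phi\|\le4\|RN(I-R)\phi\|/\theta$. Summing the squares over an orthonormal set of such eigenvectors gives
$$\|R\Pi\|_F^2\le\frac{16}{\theta^2}\big(\|RN\hat x\|^2+\|RN\Pi'\|_F^2\big).$$

The columns of $\bar N_{H,W'}$ are multiples of $\hat x$, and $N_{W',W'}$ preserves the range of $\Pi'$. Thus $\|RN\Pi'\|_F\le\|E_{H,W'}\Pi'\|_F$. Since $\bar N$ is positive semidefinite,
$$\|R\bar N\hat x\|^2\le\|R\bar NR\|\,\hat x^\top\bar N\hat x\le\theta\,\hat x^\top\bar N\hat x.$$
So $\|RN\hat x\|^2\le2\theta\,\hat x^\top\bar N\hat x+\theta^2/32$, and the bound follows. ∎

### A.4. Proofs from Section 5

**Proof** (Of Theorem 8) Let $u$ be the lightest node and $v$ the second lightest, and write $\sigma_w$ for the label of $w$. Choose $t\ge d_{\min}$ with $\Psi(t)\le2\Phi$. Put
$$J_0=\{w:d_w<t\}\cup\{u\},\qquad H=V\setminus J_0,\qquad t'=\max_{w\in J_0}d_w\le t.$$
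Either $v\in J_0$, or $J_0=\{u\}$. In both cases,
$$t'\,\mathrm{vol}(H)/k\le2\Phi,\qquad\sum_{w\in J_0\setminus\{u\}}d_w^2\le2k^2\Phi.\tag{9}$$

*Step 1: revealing the heavy nodes.* Let $H_a$ be the set of nodes in $H$ with label $a$. Call the label $a$ *typical* if $\mathrm{vol}(H_a)\le6\,\mathrm{vol}(H)/k$. The number $k'$ of typical labels is at least $5k/6$, and so at least $2$.

Let $\mathcal G$ be the event that $\sigma_u$ and $\sigma_v$ are typical. If $v\in J_0$, then $\Pr[\mathcal G]\ge(5/6)^2$. If $J_0=\{u\}$, then $d_v\le\mathrm{vol}(H)/(n-1)\le2\,\mathrm{vol}(H)/k$, so $\mathbb E\,\mathrm{vol}(H_{\sigma_v})\le3\,\mathrm{vol}(H)/k$. By Markov's inequality, $\sigma_v$ is then typical with probability at least $1/2$. In both cases $\Pr[\mathcal G]\ge5/12$.

Let $J$ be the set of nodes in $J_0$ with typical labels. Condition on $J$ and on all labels outside $J$, and assume that $\mathcal G$ holds. All expectations below include this conditioning. The labels in $J$ are independent and uniform on the typical labels, so $\mathbb E\chi=1/k'$. It suffices to show that $\mathbb E(f-\chi)^2\ge1/(4k')$, because $5/48>1/10$.

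Let $\mathcal F$ record the edges that are not inside $J$. Given $\mathcal F$, the labels in $J$ remain independent, with posterior laws $\pi_w$. The random vectors $\pi_w$ are independent, and $\mathbb E\pi_w(a)=1/k'$.

Let $\mathbb P_a$ be the law of the edges from $w$ to $V\setminus J$ when $\sigma_w=a$. For typical $a$ and $b$, the laws $\mathbb P_a$ and $\mathbb P_b$ differ only on the edges to $H_a\cup H_b$. An edge to $w'$ contributes chi-square divergence at most $2\gamma'd_wd_{w'}$. By the arithmetic–harmonic mean inequality,
$$\mathbb E\pi_w(a)^2=\frac1{k'}\sum_y\frac{\mathbb P_a(y)^2}{\sum_b\mathbb P_b(y)}\le\frac1{k'^3}\sum_b\sum_y\frac{\mathbb P_a(y)^2}{\mathbb P_b(y)}\le\frac{\exp(24\gamma'd_w\mathrm{vol}(H)/k)}{k'^2}.$$
By (9), the exponent is at most $48c_0d_w/t'$. Put $\zeta=5/(4k'^2)$. For small $c_0$,
$$\mathbb E\pi_w(a)^2\le\zeta,\qquad\mathbb E\big(\pi_w(a)-1/k'\big)^2\le\zeta\,d_w/t'.\tag{10}$$

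*Step 2: a dual certificate.* We will construct a random variable $U$ with $\mathbb E[Uf]=\mathbb E[\chi f]$ and $\mathbb EU^2\le3/(2k'^2)$. This completes the proof, because then
$$\mathbb E(f-\chi)^2=\mathbb E\chi^2-\mathbb EU^2+\mathbb E(f-U)^2\ge\frac1{k'}-\frac3{2k'^2}\ge\frac1{4k'}.$$
If $J_0=\{u\}$, then $f$ is $\mathcal F$-measurable, and $U=\pi_u(\sigma_v)$ works by (10). Assume from now on that $u,v\in J$.

For a pair $e=ww'$ in $J$, let $\chi_e=\mathbf 1[\sigma_w=\sigma_{w'}]$ and $\Delta_e=(p-q)d_wd_{w'}$. The edge probability is $p_e=qd_wd_{w'}+\Delta_e\chi_e$. Define
$$\phi_e=\frac{A_e-qd_wd_{w'}}{\Delta_e},\qquad\psi_e=\frac{\Delta_e(A_e-p_e)}{p_e(1-p_e)}.$$
Given the labels, we have $\mathbb E\phi_e=\chi_e$, $\mathbb E\psi_e=0$, $\mathbb E\phi_e\psi_e=1$ and $\mathbb E\psi_e^2\le2\gamma'd_wd_{w'}$.

For a set $\alpha$ of pairs, write $\phi_\alpha,\psi_\alpha,\chi_\alpha$ for the products over $e\in\alpha$. Let $K_\alpha$ be the joint cumulant, given $\mathcal F$, of $\chi$ and $(\chi_e)_{e\in\alpha}$. Put $U=\sum_{|\alpha|\le L}K_\alpha\psi_\alpha$. For $|\beta|\le L$, the moment–cumulant relation gives
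$$\mathbb E[U\phi_\beta\mid\mathcal F]=\sum_{\alpha\subseteq\beta}K_\alpha\,\mathbb E[\chi_{\beta\setminus\alpha}\mid\mathcal F]=\mathbb E[\chi\,\chi_\beta\mid\mathcal F]=\mathbb E[\chi\,\phi_\beta\mid\mathcal F].$$
Given $\mathcal F$, the polynomial $f$ is a linear combination of these $\phi_\beta$, so $\mathbb E[Uf]=\mathbb E[\chi f]$. The $\psi_\alpha$ are orthogonal given $\mathcal F$ and the labels, so
$$\mathbb EU^2\le\sum_{|\alpha|\le L}\mathbb EK_\alpha^2\prod_{ww'\in\alpha}2\gamma'd_wd_{w'}.\tag{11}$$

*Step 3: bounding the cumulants.* Let $\alpha^+$ be the multigraph obtained by adding an edge $uv$ to $\alpha$. By independence, $K_\alpha=0$ unless $\alpha^+$ is connected. Suppose it is connected, that $|\alpha|=m$, and that it has $j$ nodes other than $u$ and $v$. Then $j\le m$. We have
$$K_\alpha=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_\Gamma\ \sum_a\prod_{w\in\Gamma}\pi_w(a).\tag{12}$$
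Here $\mathcal P$ ranges over the partitions of the $m+1$ edges of $\alpha^+$, and $\Gamma$ ranges over the connected components of the blocks of $\mathcal P$. Numbering the blocks, starting with the one containing the added edge, shows that $\sum_{\mathcal P}(|\mathcal P|-1)!\le(m+1)^m\le(2L)^m$.

Call $w\notin\{u,v\}$ a *leaf* if it has degree one in $\alpha$. Expression (12) is linear in $\pi_w$ for each leaf $w$. It vanishes when $\pi_w$ is uniform, because the variable $\chi_e$ at $w$ is then independent of all the others. We may therefore replace $\pi_w$ by $\tilde\pi_w=\pi_w-1/k'$ at all leaves at once. Put $\tilde\pi_w=\pi_w$ at the other nodes.

Fix $\mathcal P$. Order its components $\Gamma_1,\Gamma_2,\dots$ so that $\Gamma_1$ contains $r_1=u$, and each later $\Gamma_i$ contains a node $r_i$ of an earlier component. Let $O_i$ be the set of nodes other than $u$ that first appear in $\Gamma_i$. No node of $\Gamma_i\setminus O_i$ is a leaf. Bounding by $1$ the factors of these nodes other than $r_i$, and using Jensen's inequality, we get
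$$\Big(\sum_a\prod_{w\in\Gamma_i}\tilde\pi_w(a)\Big)^2\le\sum_a\pi_{r_i}(a)\prod_{w\in O_i}\tilde\pi_w(a)^2.$$
Multiply these inequalities, and take expectations over the sets $O_i$ from last to first. By (10), each of the $j+1$ nodes other than $u$ contributes at most $\zeta$, with an extra factor $d_w/t'$ at a leaf. Minkowski's inequality in (12) now gives
$$\mathbb EK_\alpha^2\le(2L)^{2m}\,\zeta^{j+1}\prod_{w\text{ leaf}}\frac{d_w}{t'}.$$

*Step 4: summing.* In the term of (11) for $\alpha$, every node $w\ne u,v$ of $\alpha$ now carries at least two factors of $d_w$. Bounding all remaining weights by $t'$, this term is at most
$$\zeta\,(8L^2\gamma')^m\,t'^{\,2(m-j)}\prod_{w\ne u,v}\zeta d_w^2 .$$
By (9) and $k'\ge5k/6$, the last product sums to at most $(4\Phi)^j/j!$ over all choices of the $j$ nodes. For each choice there are at most $(j+2)^{2m}/m!$ graphs $\alpha$. For $m\ge1$,
$$\frac{(j+2)^{2m}}{m!\,j!}\le e^{2j+4}(j+2)^{m-j}\le e^{6m}(3L)^{m-j}.$$
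The term with $m=0$ is at most $\zeta$. Hence, for an absolute constant $C_2$,
$$\mathbb EU^2\le\zeta\sum_{m\ge j\ge0}(C_2L^2\gamma'\Phi)^j\,(C_2L^3\gamma'd_{\max}^2)^{m-j}\le\frac\zeta{(1-C_2c_0)^2}\le\frac3{2k'^2}$$
when $c_0$ is small enough. ∎
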